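# Quantifier Elimination Meets Separators: A Short Proof of the Treewidth Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the bounds of Wu, Zhu, Goharshady, An, Xia and Zhan for Fourier-Motzkin elimination (FME) and cylindrical algebraic decomposition (CAD) on formulas of constant treewidth. Consider a conjunction with $n$ existentially quantified variables whose primal graph has treewidth at most $k$. We remove a balanced separator, eliminate the remaining components recursively, and eliminate the separator last. Under this ordering, FME started on $s$ linear constraints never holds more than $s^{(2n)^{k+1}}$ constraints. For polynomial inputs with the $(m,d)$-property and no free variables, CAD with McCallum's projection constructs at most $(3nmd)^{n(2n)^{k+1}}$ cells. Both bounds follow from one induction, which uses only that an elimination step is local and at most squares a suitable weight.

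**Keywords:** Quantifier Elimination · Fourier-Motzkin Elimination · Cylindrical Algebraic Decomposition · Treewidth · Nested Dissection

## 1 Introduction

Quantifier elimination (QE) asks for a quantifier-free description of the set defined by a first-order formula. Over the reals, it is possible in both *linear real arithmetic* (LRA) and *nonlinear real arithmetic* (NRA). The classical procedures for both theories remove one variable at a time.

For LRA, *Fourier-Motzkin elimination* (FME) compares every lower bound on a variable with every upper bound [16]. For NRA, *cylindrical algebraic decomposition* (CAD) forms the resultants of all pairs of polynomials containing the variable, among other polynomials [5, 12]. In either case one step can roughly square the size of the system, so $n$ steps can cause doubly exponential growth. Other algorithms avoid this growth for a single block of quantifiers, such as FMplex for LRA [14]. Our subject is the two classical procedures, in which only the ordering of the variables may be chosen.

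Wu et al. [17] proved that both procedures admit single exponential bounds when the *primal graph*, which records the variables that occur together, has constant *treewidth*. Their proof starts from the balanced tree decompositions of Chatterjee et al. [4] and makes them nice while keeping the height logarithmic. It then analyzes a dynamic program level by level. For CAD, it also tracks two parameters using a projection lemma of Bradford et al. [3] and estimates a product over all bags. This leads us to ask: **Can the bounds be read directly off a variable ordering?**

**Contributions.** We show that they can. Let the input be a conjunction with $n$ existentially quantified variables and a primal graph of treewidth at most $k$.

- We isolate two elementary properties shared by FME and CAD projection. A single induction then bounds the growth of any operator with these properties along a separator ordering (Prop. 2).
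- For FME on $s$ atomic formulas, with free variables allowed, this gives the bound $s^{(2n)^{k+1}}$ (Thm. 1). For CAD on inputs with the $(m,d)$-property and, as in [17], no free variables, it gives at most $(3nmd)^{n(2n)^{k+1}}$ cells (Thm. 2). These are the bounds of [17], with the dependence on $k$ made explicit.
- The dynamic program of [17] performs exactly our computation on a suitable nice tree decomposition (Prop. 1). The bounds therefore also hold in their original formulation.

The bounds are proved from the definitions. An external algorithm is cited only to compute the ordering in $O(n\log n)$ time for fixed $k$, which matches the preprocessing time in [17].

The ordering is not new. It is *nested dissection*, due to George [8] and generalized by Lipton, Rose and Tarjan [11]. Bodlaender et al. [2] used it to bound the height of elimination trees by $O(k\log n)$, and related decompositions are used in program analysis and SAT solving [9]. Apart from [17], the closest work is that of Li et al. [10], who bound the number of CAD cells by the height and branching of an elimination tree. Combining their Thm. 5.9 with [2] gives another route to a single exponential CAD bound. That route needs chordal completions, a comparison of projection along the tree with ordinary projection, and again the lemma of [3]. We avoid this bookkeeping by charging each component only for its own constraints. The inequality $\sum_i a_i^e\le(\sum_i a_i)^e$ then combines any number of components at no cost.

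**Outline.** Sect. 2 fixes notation, Sect. 3 defines the ordering, Sect. 4 proves the bounds, and Sect. 5 concludes.

## 2 Preliminaries

We write $\deg f$ for the total degree of a polynomial $f$, and $\deg_x f$ for its degree in $x$. Logarithms are to base 2.

### 2.1 FME, CAD, and Elimination Orderings

**Input.** We consider formulas

$$\Phi=\exists x_1\dots\exists x_n.\ \bigwedge_{i=1}^{s}\varphi_i,\qquad n,s\ge1, \tag{1}$$

where each $\varphi_i$ has the form $f\bowtie0$ with ${\bowtie}\in\{<,\le,=,\ge,>\}$. The polynomial $f$ is linear in LRA and arbitrary in NRA. It may contain free variables unless we say otherwise.

**Fourier-Motzkin Elimination.** For a set $C$ of linear atomic formulas, $\mathsf{FME}(C,x)$ keeps the formulas without $x$ and treats the others as follows.

- (I) If $x$ occurs in an equality, it takes the first such equality in some fixed order of all formulas, solves it for $x$, removes it, and substitutes the solution into the rest.
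- (II) Otherwise, it rewrites them as lower and upper bounds on $x$ and replaces them with one inequality for each pair of a lower and an upper bound. The inequality is strict if either bound is strict.

The conjunction of the result is equivalent to $\exists x.\bigwedge C$.

**Cylindrical Algebraic Decomposition.** CAD works on the set $P$ of nonzero polynomials in $\Phi$. Throughout, we discard zero polynomials and identify polynomials that differ by a nonzero constant factor. Let $B$ be the set of those irreducible factors of members of $P$ that contain $x$. McCallum's projection $\mathsf{Proj}(P,x)$ [12] consists of the following, all taken with respect to $x$:

- the contents of the members of $P$, where a polynomial without $x$ is its own content;
- the coefficients and discriminants of the members of $B$;
- the resultants of pairs of distinct members of $B$.

When there are no free variables, the *projection phase* removes the variables in some order and yields sets $P=P_0,P_1,\dots,P_{n-1}$. The *lifting phase* starts from the single cell $\mathbb R^0$ and uses $P_{n-1},\dots,P_0$ in turn, each adding one dimension. For each cell, it substitutes a sample point into the irreducible factors of the members of $P_i$. It then cuts the line above that point at the real roots of the resulting nonzero polynomials. If there are $\rho$ roots, it creates $2\rho+1$ cells over the given cell.

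The set $P$ has the *$(m,d)$-property*, for integers $m,d\ge1$, if it splits into at most $m$ parts such that the product of each part has degree at most $d$ in every variable [3].

**Stages.** To treat both procedures together, we use *constraint* for an atomic formula in FME and for a polynomial in CAD. We write $\mathsf{Elim}$ for $\mathsf{FME}$ or $\mathsf{Proj}$. The *stages* of a constraint set $C$ along an ordering $\langle z_1,\dots,z_n\rangle$ are the $n+1$ sets

$$C,\quad \mathsf{Elim}(C,z_1),\quad \mathsf{Elim}(\mathsf{Elim}(C,z_1),z_2),\quad\dots$$

### 2.2 Primal Graphs and Treewidth

**Primal Graph.** For a constraint set $C$ and a variable set $X$, the graph $G(C,X)$ has vertex set $X$. Two variables are adjacent if some constraint in $C$ contains both. The *primal graph* $G_\Phi$ is obtained from the constraints of $\Phi$ and $X=\{x_1,\dots,x_n\}$. We write $G[Y]$ for the subgraph induced by $Y$.

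**Treewidth.** A *tree decomposition* of a graph is a rooted tree $T$ with a *bag* $V_b$ of vertices at each node $b$, subject to two conditions. The nodes whose bags contain a given vertex form a nonempty connected subtree, and the two ends of each edge share a bag. The *treewidth* is the least $k$ for which there is a decomposition with all bags of size at most $k+1$. It does not increase on passing to subgraphs. We write $T_b$ for the subtree rooted at $b$.

**Example 1 (Running Example).** Let $\lambda_i=2^{2^i}$, and quantify all variables in the system

$$v_0\le0,\quad v_0\le1,\quad 0\le v_\ell,\qquad u_i\le v_i,\quad v_{i+1}-u_i\le\lambda_iv_i\quad(0\le i<\ell).$$

The primal graph is a chain of triangles $\{v_i,u_i,v_{i+1}\}$ and has treewidth 2. Apply FME in the order $v_0,u_0,v_1,u_1,\dots$. Suppose the upper bounds on $v_i$ are the integers $0\le a<\lambda_i$, as they are for $i=0$. Eliminating $v_i$ and $u_i$ gives $v_{i+1}\le a+\lambda_ia'$ for all such $a,a'$. These right-hand sides are the integers from $0$ to $\lambda_{i+1}-1$. We thus reach $2^{2^\ell}$ inequalities. So a single exponential bound requires a suitable ordering, or, as in [17], a suitable decomposition.

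## 3 Exploiting Separators in Quantifier Elimination

We define the ordering in Sect. 3.1. Sect. 3.2 only translates it into the language of [17] and is not used in the estimates of Sect. 4.

### 3.1 A Separator Ordering for FME and CAD

In Example 1, each triangle squares the output of the previous one. If we postpone a middle variable $v_j$, the constraints on its two sides never meet until $v_j$ is eliminated. The longest run of squarings is then about half as long. The following standard lemma [15], [6, Ch. 7] provides such a middle in general.

**Lemma 1.** *Let $G$ be a graph of treewidth at most $k$ on a nonempty vertex set $X$. There is a set $S$ of at most $k+1$ vertices such that every component of $G-S$ has at most $|X|/2$ vertices.*

*Proof.* Take a tree decomposition with bags of size at most $k+1$, and let $W_b$ be the union of the bags in $T_b$. Choose a deepest node $b$ with $|W_b|>|X|/2$, and put $S=V_b$. For a component $Y$ of $G-S$, the nodes whose bags meet $Y$ form a connected subtree avoiding $b$. Either this subtree lies in $T_c$ for a child $c$ of $b$, so that $Y\subseteq W_c$, or it misses $T_b$, so that $Y\subseteq X\setminus W_b$. In both cases $|Y|\le|X|/2$. ∎

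> **Algorithm 1:** $\mathsf{Order}(G)$
>
> 1. If $G$ has no vertices, return the empty sequence.
> 2. Take $S$ from Lem. 1, and let $X_1,\dots,X_r$ be the components of $G-S$.
> 3. Return $\mathsf{Order}(G[X_1]),\dots,\mathsf{Order}(G[X_r])$, followed by the elements of $S$ in any order.

We run ordinary FME or CAD along $\mathsf{Order}(G_\Phi)$. Existential quantifiers commute, so no new correctness proof is needed.

For fixed $k$, Bodlaender's algorithm [1] finds a decomposition with bags of size at most $k+1$ in time linear in the number of vertices. One bottom-up pass then computes all $|W_b|$. The calls at a given recursion depth have disjoint vertex sets, and there are at most $\log n+1$ depths. Hence Alg. 1 takes $O(n\log n)$ time.

### 3.2 Recovering the Dynamic Programming Framework

A tree decomposition is *nice* if its root bag is empty, its leaf bags are singletons, and every inner node has one of three types. A *join* node has two children with the same bag as its own. An *introduce* node has one child, and adds one variable to the child's bag. A *forget* node has one child, and removes one variable from the child's bag.

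The framework of [17] accepts any nice tree decomposition of $G_\Phi$. It stores each constraint in a set $\mathcal I(b)$ at a node $b$ whose bag contains the constraint's quantified variables. It then computes, from the leaves upward,

$$\mathcal V(b)=\mathcal I(b)\cup\begin{cases}\mathsf{Elim}(\mathcal V(c),x)&\text{if $b$ forgets $x$ and has child $c$,}\\ \bigcup_{c\text{ child of }b}\mathcal V(c)&\text{otherwise.}\end{cases}$$

Its *pool* at a given moment is the union of all sets $\mathcal I(b)$ and all computed sets $\mathcal V(b)$ that have not yet been used on a right-hand side. The pool starts as the input and ends as the output $\mathcal V(\mathrm{root})$.

**Proposition 1.** *There is a nice tree decomposition of $G_\Phi$ on which, under post-order evaluation, the pools are exactly the stages along $\mathsf{Order}(G_\Phi)$.*

*Proof.* We build the tree downward from an empty root bag, following Alg. 1. A call that starts at a bag $A$ adds the variables of its separator $S$ one at a time, in reverse elimination order. If $r\ge1$, it then uses $r-1$ join nodes to branch into $r$ copies of $A\cup S$, where the recursive calls start. If $r=0$, it drops variables one at a time down to a singleton.

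Each variable is added exactly once, so its nodes form a connected subtree. The two ends of an edge stay in the same call until one enters a separator. Both then lie in the bag $A\cup S$ of the call whose separator contains the other. So this is a nice tree decomposition, and its post-order forgets the variables in the order $\mathsf{Order}(G_\Phi)$.

Elimination creates no new variables, so by induction the quantified variables of $\mathcal V(b)$ lie in $V_b$. If $b$ forgets $x$ and has child $c$, then all bags containing $x$ lie in $T_c$. When $b$ is evaluated, $\mathcal V(c)$ is therefore the only set in the pool that can involve $x$. Since $\mathsf{Elim}(\cdot,x)$ simply passes on constraints without $x$, this step applies it to the whole pool. All other steps leave the pool unchanged. ∎

The bags here have size $O(k\log n)$, whereas those chosen in [17] have constant size for fixed $k$. Neither the framework nor the bounds below require constant bag size.

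## 4 Complexity Analysis

We first record what one elimination step does. We then bound all stages by induction and specialize the result to FME and CAD.

**One step.** Define the *weight* of a finite constraint set by

$$\|C\|=|C|\quad\text{for FME},\qquad\qquad \|C\|=3\sum_{f\in C}\deg f\quad\text{for CAD}.$$

(A similar degree sum serves as an ordering heuristic in [7].) Weights are nonnegative integers. They are additive on disjoint unions and subadditive on all unions.

**Lemma 2.** *Both $\mathsf{FME}$ and $\mathsf{Proj}$ have the following properties.*

- **(L)** *Every variable of $\mathsf{Elim}(C,x)$ occurs in $C$ and differs from $x$. If $x$ does not occur in $D$, then $\mathsf{Elim}(C\cup D,x)=\mathsf{Elim}(C,x)\cup D$.*
- **(Q)** $\|\mathsf{Elim}(C,x)\|\le\|C\|^2$.

*Proof.* Property (L) is immediate from the definitions. For (Q) in FME, case (I) decreases the number of formulas. In case (II), with $l$ lower bounds, $u$ upper bounds and $z$ other formulas, the result has at most $z+lu\le(z+l+u)^2$ formulas.

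For (Q) in CAD, let $\gamma$ be the sum of the degrees of the contents, and let $\beta=\sum_{f\in B}\deg f$. Each polynomial is the product of its content and its irreducible factors containing $x$, so $3(\beta+\gamma)\le\|C\|$.

The coefficient of $x^j$ in $f\in B$ has degree at most $\deg f-j$. The degrees of all its coefficients thus sum to at most $1+2+\dots+\deg f\le(\deg f)^2$. The Sylvester matrix of $f$ and $g$ has $\deg_xg$ rows of coefficients of $f$ and $\deg_xf$ rows of coefficients of $g$. Their resultant thus has degree at most $2\deg f\deg g$. The discriminant of $f$ divides the resultant of $f$ and $\partial f/\partial x$, so it has degree at most $2(\deg f)^2$. Altogether, the degrees in $\mathsf{Proj}(C,x)$ sum to at most

$$\gamma+3\sum_{f\in B}(\deg f)^2+2\sum_{\substack{f,g\in B\\ f\ne g}}\deg f\deg g\ \le\ \gamma+3\beta^2\ \le\ 3(\beta+\gamma)^2.$$

Multiplying by 3 gives (Q). ∎

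**All steps.** The next proposition is the core of the proof.

**Proposition 2.** *Let $\mathsf{Elim}$ satisfy (L) and (Q). Let $G=G(C,X)$ have treewidth at most $k$, and let $|X|<2^t$ for an integer $t\ge0$. Then every stage of $C$ along $\mathsf{Order}(G)$ has weight at most $\|C\|^{2^{(k+1)t}}$.*

*Proof.* We use induction on $t$. If $X$ is empty, which covers $t=0$, then $C$ is the only stage.

Otherwise, let $S,X_1,\dots,X_r$ be as in Alg. 1, and put $e=2^{(k+1)(t-1)}$. Let $C_i$ consist of the constraints containing a variable of $X_i$, and let $C_0$ consist of the remaining ones. No edge joins two components, so $C_0,\dots,C_r$ partition $C$. For $i\ge1$ we have $G(C_i,X_i)=G[X_i]$ and $|X_i|<2^{t-1}$. By induction, every stage of $C_i$ along $\mathsf{Order}(G[X_i])$ has weight at most $\|C_i\|^e$.

By (L), a variable of $X_i$ occurs only in constraints derived from $C_i$, and eliminating it leaves all others untouched. So, until we begin eliminating $S$, every stage of $C$ has the form $C_0\cup C_1'\cup\dots\cup C_r'$, where $C_i'$ is a stage of $C_i$. Its weight is at most

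$$\sum_{i=0}^r\|C_i\|^e\ \le\ \Big(\sum_{i=0}^r\|C_i\|\Big)^e=\|C\|^e.$$

By (Q), eliminating $S$ squares this bound at most $k+1$ times. The exponent becomes at most $2^{k+1}e=2^{(k+1)t}$. ∎

For $|X|=n$, take $t=\lfloor\log n\rfloor+1$, so that $n<2^t\le2n$. Every stage then has weight at most

$$\|C\|^{(2n)^{k+1}}. \tag{2}$$

**The bound for FME.** Here the weight is already the quantity we want to bound.

**Theorem 1.** *Let $\Phi$ be an LRA formula of the form (1), possibly with free variables, whose primal graph has treewidth at most $k$. Along $\mathsf{Order}(G_\Phi)$, every stage of FME, including the output, has at most $s^{(2n)^{k+1}}$ atomic formulas. For constant $k$, this is $s^{n^{O(1)}}$.*

*Proof.* Apply (2) with $\|C\|\le s$. ∎

**The bound for CAD.** Here the weight bounds the number of roots met in each lifting step.

**Theorem 2.** *Let $\Phi$ be an NRA formula of the form (1) without free variables. Suppose its primal graph has treewidth at most $k$ and its polynomial set $P$ has the $(m,d)$-property. Along $\mathsf{Order}(G_\Phi)$, CAD with McCallum's projection constructs at most*

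$$(3nmd)^{n(2n)^{k+1}}\ \le\ (2md)^{(2n)^{k+3}}$$

*cells in $\mathbb R^n$. For constant $k$, this is $(2md)^{n^{O(1)}}$.*

*Proof.* The $(m,d)$-property gives

$$\|P\|\le3\sum_{j=1}^n\sum_{f\in P}\deg_{x_j}f\le3nmd.$$

By (2), every projection set $P_i$ has weight at most $W=(3nmd)^{(2n)^{k+1}}\ge3$. Above any sample point there are thus at most $W/3$ roots, and hence at most $2W/3+1\le W$ cells. After $n$ lifting steps there are at most $W^n$ cells. The second bound follows from $3nmd\le(2md)^{2n}$. ∎

Thm. 2 implies the bound $m^{n^{O(1)}}(2Md)^{n^{O(1)}}$ stated in [17], where $M=\lfloor(m+1)^2/2\rfloor\ge1$. By Prop. 1, both theorems also hold for the dynamic programming framework of [17], run on the decomposition constructed in that proposition.

*Remark 1.* Like its counterpart in [17], Thm. 2 counts cells. It does not remove the usual requirement that the input be well-oriented for McCallum's method to succeed. The count is unaffected if a polynomial that vanishes identically above a sample point is replaced there by a partial derivative, as this lowers its degree. The proof also applies to Lazard's method, which is valid for all inputs [13]. Its projection differs only in keeping just the leading and trailing coefficients, so (L) and (Q) still hold. Its lifting replaces each polynomial by a univariate one of no larger degree.

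## 5 Conclusion

The treewidth bounds for FME and CAD have a common cause. Components that share no constraint can be eliminated independently, and each halving of the variable set costs at most $k+1$ squarings. The argument applies to any elimination operator satisfying (L) and (Q). We have not determined whether the degree of the polynomial in the exponent must grow with $k$ under the best ordering.
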